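# SGD and Gradient Descent on Two-layer ReLU Nets: A Gap at Infinitesimal Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of deep learning theory replaces both gradient descent (GD) and stochastic gradient descent (SGD) by gradient flow, on the grounds that the two algorithms agree as the learning rate tends to zero. This is a theorem for smooth losses. For ReLU networks, existing results only show that each algorithm approaches some solution of a differential inclusion. They leave open whether it is the same solution for generic data and random initialization. We show that it need not be. We give an open set of four-point datasets on which a two-layer ReLU network with fixed output weights, trained with the squared hinge loss, behaves as follows. At every sufficiently small learning rate and every large width, GD permanently fails to fit the data, while SGD with any fixed batch size converges to zero loss with high probability. The two runs separate within bounded continuous time, and almost surely no iterate lies on a ReLU kink. For the logistic loss, the parameter trajectories also separate within bounded time.

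## 1 Introduction

A long-standing question in deep learning is what minibatch noise contributes to training. For smooth losses, there is one regime in which it contributes nothing. Over $O(1/\eta)$ steps with learning rate $\eta\to0$, GD and SGD converge to the same gradient flow. This is the usual reason for reading theorems on gradient flow as statements about practical training.

The argument needs the flow to be unique, which is not guaranteed for ReLU networks. Bianchi et al. (2022) proved that SGD with a small constant step approaches the *set* of solutions of a differential inclusion. Cohen et al. (2021, Appendix J.4) raised the missing uniqueness when comparing GD with a numerically integrated flow on ReLU networks. One can produce two solutions by starting a neuron exactly on a kink (E and Wojtowytsch, 2020), but random initialization avoids such points. One might therefore expect the difficulty to be confined to a null set. This leads to the following question:

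> *For generic data and random initialization, do GD and SGD on a ReLU network approach the same trajectory as the learning rate tends to zero?*

In this paper, we answer it negatively.

### 1.1 Our Contribution

We construct an open set of datasets on which **SGD converges to zero loss and GD never fits the data, at all sufficiently small learning rates** (Theorem 4.3). The result holds from the same initialization, for every batch size, and with learning-rate thresholds that do not depend on the width. Since the set is open, a small perturbation of the inputs does not remove the gap.

The gap appears within $O(1/\eta)$ steps. Consequently, **gradient flow has both a successful and an unsuccessful solution from a typical initialization, and each is a limit of a standard algorithm** (Corollary 4.4).

The cause is that many neurons collapse to within $O(\eta)$ of the origin. ReLU is positively homogeneous, so a single step there can change a neuron's activation pattern, however small $\eta$ is. When a useful direction later becomes available, GD keeps these neurons oscillating near the origin. Under SGD, a fixed finite pattern of samples releases them.

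This mechanism also makes **the two limits differ for the logistic loss** (Theorem 6.1).

## 2 Related Works

**Benefits of Stochasticity.** SGD noise can help escape local minima (Kleinberg et al., 2018) and can change the implicit bias (Pesme et al., 2021; Smith et al., 2021). For smooth losses, such effects vanish on bounded time intervals as $\eta\to0$. Li et al. (2022) describe an effect that survives this limit, but it takes $\Theta(1/\eta^2)$ steps. Other separations concern generalization rates in convex optimization (Amir et al., 2021) or specially designed networks with inexact gradients (Abbe et al., 2021). To our knowledge, no earlier result separates the vanishing-step limits of GD and SGD on an open set of datasets.

**Non-smooth Training Dynamics.** Davis et al. (2020) and Bianchi et al. (2022) relate stochastic subgradient methods to differential inclusions. Bertoin et al. (2021) show that the value assigned to $\mathrm{ReLU}'(0)$ is almost surely irrelevant in exact arithmetic. Uniqueness results for ReLU gradient flow assume regular input distributions, which excludes finite datasets (Wojtowytsch, 2020; Eberle et al., 2021). For general discontinuous systems, noise and time discretization can select different motions where switching surfaces intersect (Jeffrey et al., 2018). We show that network training can reach such an intersection robustly, with permanent consequences.

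**Training Two-layer Nets.** Early dynamics can make arbitrarily wide ReLU networks fail to fit their data (Boursier and Flammarion, 2024). Wang et al. (2019) avoid bad stationary points by injecting noise into the activation indicators, whereas our SGD is unmodified. We use two techniques from this literature. One is to control the early phase with an example of very large norm, as in Lyu et al. (2021). The other is the perceptron argument of Novikoff (1962), which Brutzkus et al. (2018) adapted to two-layer networks.

## 3 Preliminaries

We write $\phi(z)=\max\{z,0\}$ for ReLU, $\|\cdot\|$ for the Euclidean norm, and $\partial^\circ$ for the Clarke subdifferential.

### 3.1 Two-Layer ReLU Networks

We consider the network

$$f_W(x)=\frac1m\sum_{k=1}^m a_k\,\phi(\langle w_k,x\rangle),\qquad x\in\mathbb R^2 .$$

The signs $a_k$ are independent, uniform in $\{\pm1\}$, and fixed during training. We call a neuron *positive* or *negative* according to its sign. The weights $W=(w_1,\dots,w_m)$ are initialized independently and uniformly in the disk of radius $\sigma$.

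For a dataset $\{(x_i,y_i)\}_{i=1}^4$ with $y_i\in\{\pm1\}$, define the margins, loss and residuals by

$$\gamma_i=y_if_W(x_i),\qquad \mathcal L(W)=\frac14\sum_{i=1}^4\ell(\gamma_i),\qquad r_i=-\ell'(\gamma_i).$$

Here $\ell$ is the squared hinge loss $\frac12\max\{1-\gamma,0\}^2$ or the logistic loss $2\ln(1+e^{-\gamma})$. The factor $2$ only rescales the learning rate. In both cases $-\ell'$ is non-negative, $1$-Lipschitz, and equal to $1$ at zero.

### 3.2 GD, SGD and Gradient Flow

With the usual mean-field scaling of the learning rate, both algorithms have the form

$$W_{n+1}=W_n-\frac{m\eta}{4}\sum_{i=1}^4\xi_i(n)\,\nabla_W\ell(\gamma_i(W_n)).\tag{1}$$

For GD, $\xi_i(n)=1$. For SGD with batch size $B$, each step draws $B$ examples uniformly with replacement, and $\xi_i(n)$ is $4/B$ times the number of draws of example $i$. Thus $\sum_i\xi_i=4$ and $\mathbb E\xi_i=1$. Almost surely, the loss is differentiable at every iterate (Lemma A.1).

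A *gradient flow* is a locally absolutely continuous solution of $\dot W\in-m\,\partial^\circ\mathcal L(W)$.

## 4 Training on Staggered Data

Our datasets have one positive and three negative examples, whose norms are of very different sizes. We use absolute constants $\sigma\ll\Lambda_1\ll\Lambda_3\ll\Lambda_2\ll\Lambda_4$, which are specified in Appendix A.1.

**Definition 4.1 (Staggered Dataset).** A dataset is *staggered* if $(y_1,y_2,y_3,y_4)=(1,-1,-1,-1)$ and, after a common rotation, $x_i=\lambda_iu_i$ with $\lambda_i\in(\Lambda_i,2\Lambda_i)$ and

$$u_1=(-1,b_1),\qquad u_2=(0,1),\qquad u_3=(1,-b_3),\qquad u_4=(-1,-b_4),$$

where $b_1\in(20,21)$, $b_3\in(\frac12,1)$ and $b_4\in(10,11)$.

These are open conditions on the four norms and three relative angles. Staggered inputs therefore form a non-empty open subset of $(\mathbb R^2)^4$. The algorithms and the initialization are rotation invariant, so we drop the rotation.

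The value of $\sigma$ is only a choice of units. Replacing $(x,w,\eta)$ by $(\sigma x,\,w/\sigma,\,\eta/\sigma^2)$ preserves all training outputs and gives initialization in the unit disk.

### 4.1 SGD Fits the Data and GD Does Not

Write a neuron's weight as $w=(p,q)$, and let $z_i=\langle u_i,w\rangle$.

**Definition 4.2 (Good Initialization).** Define three sets of neurons by their initial values:

- $\mathcal P$: positive neurons with $p<0<q$;
- $\mathcal D$: negative neurons with $z_3>0$ and $z_4>0$;
- $\mathcal U$: negative neurons with $p>0$ and $q-2p>\sigma/4$.

The initialization is *good* if $|\mathcal P|\ge m/10$, $|\mathcal D|\ge m/10$ and $|\mathcal U|\ge m/100$.

This event has probability at least $1-3e^{-cm}$ for an absolute constant $c>0$ (Lemma A.1).

**Theorem 4.3.** *There are absolute constants $\eta_0,c_0,C_0>0$ with the following property. Take any staggered dataset, the squared hinge loss, and any width $m\ge3$. Condition on a good initialization.*

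1. *For every $\eta\le\eta_0$, GD almost surely satisfies*
$$f_{W_n}(x_1)\le0\quad\text{and}\quad\mathcal L(W_n)\ge\tfrac18\qquad\text{for all }n\ge c_0/\eta .$$

2. *For every $B\ge1$ and $\delta>0$ there is $\eta_1>0$, depending only on $B$ and $\delta$, such that the following holds for every $\eta\le\eta_1$. With probability at least $1-\delta$, SGD converges to a point $W_\infty$ with $\mathcal L(W_\infty)=0$, and $f_{W_n}(x_1)\ge\frac12$ for some $n\in[c_0/\eta,\,C_0/\eta]$.*

In particular, the predictions of the two algorithms differ by at least $1/2$ at some step $n\le C_0/\eta$.

### 4.2 Consequences for Gradient Flow

**Corollary 4.4.** *Take any staggered dataset and the squared hinge loss. From almost every good initialization there are two gradient flows. One is a limit of GD trajectories and has loss at least $1/8$ at all times $t\ge c_0$. The other is a limit of SGD trajectories and converges to zero loss.*

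### 4.3 Additional Notations

Let $h=\eta/4$. Except in Appendix E, we measure time by $t=nh$ and round real times down to multiples of $h$. Define the *strength* $v_i$ of example $i$ and its cumulative effect $R_i$ by

$$v_i=\lambda_ir_i,\qquad R_i(nh)=h\sum_{j<n}\xi_i(j)\,v_i(jh),\qquad R=\sum_{i=1}^4R_i .$$

Writing $\Delta$ for a one-step increment, (1) becomes

$$\Delta w_k=a_k\sum_{i=1}^4\mathbf 1[\langle u_i,w_k\rangle>0]\;y_iu_i\,\Delta R_i .\tag{2}$$

We say that $x_i$ is *active* on a neuron if $z_i>0$. The table lists the direction in which an active example moves a positive neuron. Negative neurons move in the opposite direction.

| Example | Active when | Direction of $(p,q)$ |
|---|---|---|
| $x_1$ | $z_1=b_1q-p>0$ | $(-1,\ b_1)$ |
| $x_2$ | $z_2=q>0$ | $(0,\ -1)$ |
| $x_3$ | $z_3=p-b_3q>0$ | $(-1,\ b_3)$ |
| $x_4$ | $z_4=-p-b_4q>0$ | $(1,\ b_4)$ |

## 5 Proof Sketch

We divide training into three phases. In the lemmas below, the initialization is good and $h\le\sigma^3$. For SGD, the batch sequence is assumed to be *regular* (Definition A.5), which holds with probability tending to one as $h\to0$. The constants $\tau$ and $Q$ are absolute. The first two phases apply to both losses.

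### 5.1 Phase I: The Largest Example Fades

Positive neurons can fit $x_1$ by moving left along the horizontal axis. There, $x_1$ pulls them left with strength $v_1$, and $x_4$ pushes them right with strength $v_4$. Initially $v_4\gg v_1$, so this route is blocked. However, the negative neurons that learn $x_3$ also increase the margin of $x_4$. The strength $v_4$ therefore fades before the other residuals have changed much.

**Lemma 5.1.** *For both algorithms:*

1. *On $[0,\tau]$, we have $r_1,r_2,r_3\in[\frac34,\frac54]$.*
2. *On $[\tau/2,\tau]$, we have $v_4\le\sigma$, with $v_4=0$ for the squared hinge loss.*
3. *For each $\nu\in[\Lambda_1/4,\,4]$, there is an interval $I_\nu$ of length $\nu/(2Q)$, whose steps all precede $\tau/2$, on which $v_4\ge\nu/2$. Moreover, $v_4\le\nu$ from the first step of $I_\nu$ until time $\tau$.*

### 5.2 Phase II: Dynamics at the Scale of One Step

Under GD, a positive neuron that crosses the horizontal axis is immediately thrown far below it by $x_2$. It makes most of the climb back with $x_1$ inactive, while $x_4$ pushes it right. Its excursions to the left therefore stay bounded, even after $v_4$ drops below $v_1$.

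**Lemma 5.2.** *Let $S=\frac34\lambda_2$. Under GD, every positive neuron satisfies $p\ge-4Sh$ and $-2Sh\le q\le70h$ throughout $[\tau/2,\tau]$.*

Under SGD, a run of batches containing only $x_1$ can carry a neuron so far left that $x_2$ can no longer make $x_1$ inactive. The required run length does not depend on $h$, and there are $\Omega(1/h)$ steps in which the run can occur.

**Lemma 5.3.** *Under SGD, every neuron in $\mathcal P$ satisfies $p(\tau)\le-\Lambda_1\tau/10$.*

### 5.3 Phase III: The Difference Is Permanent

For the squared hinge loss, $v_4$ vanishes exactly. Under GD, the positive neurons then fall into a wedge where the other three examples are inactive.

**Lemma 5.4.** *Under GD with the squared hinge loss, every positive neuron is constant from time $\tau$ onward and has $z_1\le0$.*

Under SGD, each example remains active on one of $\mathcal P$, $\mathcal U$ and $\mathcal D$ forever. The norm of the weights then grows at least linearly in $R$, while its square grows at most linearly in $R$.

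**Lemma 5.5.** *Under SGD with the squared hinge loss, $R(t)\le10^6/\Lambda_1$ for all $t$.*

So the SGD trajectory has finite length, and its residuals tend to zero.

## 6 The Two Limits Also Differ for Logistic Loss

Only Phase III uses the squared hinge loss. The first two phases give the following result.

**Theorem 6.1.** *There are absolute constants $c_0,c_1,C_1>0$ with the following property. Take any staggered dataset, the logistic loss, and any width $m\ge3$. Condition on a good initialization. For every $B\ge1$, $\delta>0$ and $\eta\le\eta_1(B,\delta)$, with probability at least $1-\delta$, at least $m/10$ neurons satisfy*

$$\|w_k^{\mathrm{GD}}\|\le C_1\eta\qquad\text{and}\qquad\|w_k^{\mathrm{SGD}}\|\ge c_1$$

*at step $\lfloor c_0/\eta\rfloor$.*

## 7 Conclusions and Future Works

We showed that GD and SGD on ReLU networks can have different vanishing-step limits on an open set of datasets, at arbitrarily large width. The difference can decide whether the network fits its training set.

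The result is qualitative: our scales are extremely far apart, and we have not optimized them. The construction uses fixed output weights, no biases, and sampling with replacement. For the logistic loss, we prove only a finite-time separation of the parameters. It would be useful to know whether random reshuffling behaves like GD or like SGD, and which conditions on a finite dataset force the two limits to agree.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.
- D. Bertoin, J. Bolte, S. Gerchinovitz, E. Pauwels. Numerical influence of ReLU'(0) on backpropagation. NeurIPS, 2021.
- P. Bianchi, W. Hachem, S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. *Set-Valued and Variational Analysis*, 2022.
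- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.
- W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.
- S. Eberle, A. Jentzen, A. Riekert, G. S. Weiss. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2108.08106, 2021.
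- M. R. Jeffrey, G. Kafanas, D. J. W. Simpson. Jitter in piecewise-smooth dynamical systems with intersecting discontinuity surfaces. *International Journal of Bifurcation and Chaos*, 2018.
- R. Kleinberg, Y. Li, Y. Yuan. An alternative view: When does SGD escape local minima? ICML, 2018.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. NeurIPS, 2021.
- S. L. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.
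- G. Wang, G. B. Giannakis, J. Chen. Learning ReLU networks on linearly separable data: Algorithm, optimality, and generalization. *IEEE Transactions on Signal Processing*, 2019.
- S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

## A Additional Preliminaries and Lemmas

### A.1 Constants and Clipping

We fix explicit values so that each inequality can be checked directly:

$$(\Lambda_1,\Lambda_2,\Lambda_3,\Lambda_4)=(10^{-100},\,10^4,\,1,\,10^{18}),\qquad\sigma=10^{-200},$$

$$\tau=10^{-13},\qquad Q=10^{90},\qquad V=1/\sigma,\qquad T=12/\tau,\qquad T^*=\Lambda_1^{-3}.$$

Throughout, $h\le\sigma^3$. Definition 4.1 gives $1\le\|u_i\|\le22$, together with

$$\|u_4\|^2>100,\qquad\langle u_3,u_4\rangle>4,\qquad-22<\langle u_1,u_3\rangle<-11,\qquad\langle u_1,u_4\rangle<-199.\tag{3}$$

Unless stated otherwise, we analyze the *clipped* iteration, which is (2) with $v_i=\min\{\lambda_ir_i,V\}$. It satisfies

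$$\Delta R\le4Vh\le\sigma.\tag{4}$$

We will show that clipping never takes effect before time $\tau$. For SGD with the squared hinge loss, it never takes effect at all. In those ranges, the clipped and true iterations coincide.

### A.2 Basic Properties of the Iterates

**Lemma A.1.** *The initialization is good with probability at least $1-3e^{-cm}$. Almost surely, no preactivation $z_i$ is ever zero, in either the true or the clipped iteration.*

*Proof.* A neuron belongs to $\mathcal P$ with probability $1/8$. It belongs to $\mathcal D$ with probability greater than $1/8$, since $\langle u_3,u_4\rangle>0$. The region defining $\mathcal U$ contains the open triangle with vertices $\sigma(0,0.25)$, $\sigma(0,1)$ and $\sigma(0.3,0.85)$. So a neuron belongs to $\mathcal U$ with probability greater than $1/60$. Hoeffding's inequality proves the first claim.

For the second claim we use absolute continuity, as in Bianchi et al. (2022). Fix a batch and an activation pattern. The corresponding update is $W\mapsto W+\psi(W)$, where $\psi$ has Lipschitz constant at most $\eta\max_i\|x_i\|^2<1$. This map is bi-Lipschitz, so preimages of null sets are null. There are finitely many batches and patterns. By induction, every $W_n$ has a density, which proves the claim. ∎

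**Lemma A.2.** *Every positive neuron satisfies, at all times,*

$$-\sigma\le q\le35\sigma+22R_1,\qquad-2\sigma-R_1\le p\le12\sigma .$$

*Hence $z_3\le13\sigma$ and $z_4\le13\sigma+R_1$. Neurons in $\mathcal P$ also satisfy $q\ge-4Vh$ and $p\le48Vh$.*

*Proof.* Only $x_2$ lowers $q$, and only when $q>0$. By (4), $q\ge\min\{q(0),-4Vh\}$. Only $x_4$ raises $p$, and only when $p<-b_4q$. Together with (4), this gives both upper bounds on $p$.

The quantity $p+R_1$ decreases only when $x_3$ is active. At such a step $p>b_3q\ge-\sigma$, and the decrease is at most $\sigma$. Thus $p+R_1\ge-2\sigma$.

If $x_3$ or $x_4$ is active, the bounds on $p$ give $q\le24\sigma+R_1$. These two examples raise $q$ by at most $11\sigma$ in one step. After the last step at which either was active, only $x_1$ raises $q$, and its total contribution is at most $21R_1$. This gives the upper bound on $q$. ∎

**Lemma A.3.** *Once a negative neuron has $q\le0$, it keeps $q\le0$, and its $z_3$ is non-decreasing. Every neuron in $\mathcal D$ has $q<0$ and satisfies*

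$$w=w(0)+R_3u_3+R_4u_4 .$$

*Both statements also hold without clipping.*

*Proof.* When $q\le0$, a negative neuron moves along a non-negative combination of $-u_1$, $u_3$ and $u_4$. Each of these has a negative second coordinate and a positive inner product with $u_3$.

If $z_3,z_4>0$, then $q<0$, because $z_3+z_4=-(b_3+b_4)q$. Also $z_1<(b_1-b_3)q<0$. So exactly $x_3$ and $x_4$ are active. By (3), their updates do not decrease $z_3$ or $z_4$. ∎

**Lemma A.4.** *At all times, $|\gamma_i|\le484\lambda_i(\sigma+R)$ and $|\Delta\gamma_i|\le484\lambda_i\,\Delta R$. Moreover, if*

$$0.4R_3+10R_4\ \ge\ \tau/100+13\sigma+R_1,\tag{5}$$

*then $v_4\le\sigma$, and $v_4=0$ for the squared hinge loss.*

*Proof.* The first two bounds follow from $\|\Delta w_k\|\le22\Delta R$ and $\|x_i\|\le22\lambda_i$.

By Lemma A.3 and (3), neurons in $\mathcal D$ have $z_4\ge4R_3+100R_4$. The other negative neurons contribute non-negatively to $\gamma_4$. Using Lemma A.2 for the positive neurons,

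$$\gamma_4\ge\lambda_4\,(0.4R_3+10R_4-13\sigma-R_1).$$

So (5) implies $\gamma_4\ge1000$. For the logistic loss, this gives $v_4\le2\lambda_4e^{-1000}<\sigma$. ∎

### A.3 Regular Batch Sequences

A batch is *pure of type $i$* if it contains only example $i$, so that $\xi_i=4$. Let $J=\lceil200V/\Lambda_1\rceil$. Call step $n$ *lucky* if both of the following hold:

- The $3J$ batches starting at $n$ are pure. Their types are $J$ repetitions of the pair $(3,4)$, followed by $J$ repetitions of $1$.
- All partial sums of $\xi_1(j)-\frac12\xi_4(j)$ starting from $j=n+3J$ are non-negative.

**Definition A.5.** A batch sequence is *regular* for $h$ if:

- **(R1)** For every $i$, we have $\sum_j\xi_i(j)=\infty$, and $\big|h\sum_{j<n}\xi_i(j)-nh\big|\le\sigma^2$ whenever $nh\le T^*$.
- **(R2)** Every subinterval of $[0,\tau]$ of length $\Lambda_1/(16Q)$ contains a lucky step.

GD satisfies (R1) trivially.

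**Lemma A.6.** *For each $B$, almost every SGD batch sequence is regular for all sufficiently small $h$.*

*Proof.* Property (R1) follows from the strong law of large numbers.

The random walk with increments $\xi_1-\frac12\xi_4$ has positive drift, so it almost surely attains its minimum. Some fixed index is therefore a minimizer with positive probability, and the walk restarted there stays non-negative. The prescribed pure batches have probability $4^{-3JB}$ and are independent of later batches. Hence a given step is lucky with positive probability.

The indicators of lucky steps form a stationary ergodic sequence, since they are obtained by applying one function to the shifts of an i.i.d. sequence. By the ergodic theorem, lucky steps have positive density. The longest gap between them among the first $n$ steps is therefore $o(n)$. This proves (R2). ∎

Regularity depends on neither the width, the dataset nor the initialization.

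## B Proofs for Phase I

*Proof of Lemma 5.1.* We prove Item 1 by induction. Suppose it holds at all steps before $t\le\tau$. Then $R_i(t)\le5\lambda_it$ for $i\le3$.

To bound $R_4$, consider the two kinds of steps. At a step where (5) fails, $R_4<(\tau/100+13\sigma+R_1)/10$, and $R_4$ grows by at most $\sigma$. At a step where (5) holds, it grows by at most $4\sigma h$. Hence

$$R_4(t)\le\tau/1000+R_1(t)+3\sigma+4\sigma\tau\le\tau .$$

It follows that $\sigma+R(t)\le2\cdot10^{-8}$. Lemma A.4 now gives $|\gamma_i|<1/4$ for $i\le3$, which closes the induction. Using (R1), we record that

$$\tfrac34\lambda_i(t-\sigma^2)\le R_i(t)\le5\lambda_it\qquad(i\le3,\ t\le\tau).\tag{6}$$

Lemma A.4 also gives $\lambda_ir_i\le\lambda_4^2<V$ for every $i$. So no clipping occurs on $[0,\tau]$.

For $t\in[\tau/2,\tau]$, (6) gives

$$0.4R_3(t)\ \ge\ 0.14\,\tau\ \ge\ \tau/100+23\sigma+R_1(t).\tag{7}$$

Thus (5) holds, which proves Item 2.

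For Item 3, note that $v_4(0)\ge\lambda_4(1-484\lambda_4\sigma)>4$. On $[0,\tau]$ we also have

$$|\Delta v_4|\le484\lambda_4^2\cdot4h\lambda_4^2\le Qh .$$

Let $s$ be the last time in $[0,\tau]$ at which $v_4>\nu$. Item 2 gives $s<\tau/2$. Set $I_\nu=(s,\,s+\nu/(2Q)]$, which lies in $[0,\tau]$. On this interval $v_4\ge\nu/2>\sigma$, so by Item 2 its steps all precede $\tau/2$. Finally, $v_4\le\nu$ on $(s,\tau]$ by the choice of $s$. ∎

## C Proofs for Phase II

In this section, a hat denotes division by $h$. For example, $\hat p=p/h$.

### C.1 GD Stays Near the Origin

*Proof of Lemma 5.2.* From the start of $I_4$ until time $\tau$, Lemma 5.1 gives

$$v_1\le1,\qquad S\le v_2\le2S,\qquad\tfrac34\le v_3\le\tfrac52,\qquad v_4\le4,$$

where $S\ge7500$. Fix a positive neuron and let $\chi_i=\mathbf 1[z_i>0]$. Its update is

$$\Delta\hat p=-v_1\chi_1-v_3\chi_3+v_4\chi_4,\qquad\Delta\hat q=d-v_2\chi_2,$$

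where $d=b_1v_1\chi_1+b_3v_3\chi_3+b_4v_4\chi_4\in[0,70]$. We call $d$ the *lift* of the step, and we call a step with $\hat q>0$ a *kick*.

The strip $-2S\le\hat q\le70$ is invariant, and a kick from inside it ends at $\hat q\le140-S$. Inside the strip,

$$\hat p<-3S\quad\Longrightarrow\quad z_3<0\ \text{ and }\ z_4>0.\tag{8}$$

**Reaching the strip with $\hat p\ge-3S$.** During $I_4$ we have $v_4\ge2$. Above the strip, $\hat q$ decreases by at least $1$ per step. Below it, $z_3+z_4>0$, so $\hat q$ increases by at least $3/8$ per step. The neuron cannot jump over the strip. Once it is inside, (8) shows that $\hat p$ increases by at least $1$ per step while $\hat p<-3S$.

By Lemma A.2, these stages take total time at most $40\sigma+23R_1(\tau)<\Lambda_1$. This is less than the length $2/Q$ of $I_4$. So at some step in $I_4$, the neuron is in the strip with $\hat p\ge-3S$.

**Excursions to the left are bounded.** Suppose that $\hat p<-4S$ at a later step, no later than time $\tau$, and let $n_1$ be the first such step. Let $n_0-1$ be the last step before $n_1$ with $\hat p\ge-3S$. Then $\hat p\ge-3S-4$ at step $n_0$, and

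$$-4S\le\hat p<-3S\qquad\text{at steps }n_0,\dots,n_1-1 .$$

At these steps $x_3$ is inactive by (8). The example $x_1$ is active only if $\hat q>\hat p/b_1\ge-S/5$.

Split these steps into blocks by cutting after every kick. In a block, every step except possibly the last raises $\hat q$ by exactly its lift. So the total lift from the first step with $x_1$ active to the end of the block is at most $S/5+140\le S/4$. Since $b_1>20$, the example $x_1$ moves $\hat p$ left by at most $S/80$ in each block.

Every block other than the first and the last begins just after a kick and ends with a kick. Its total lift is therefore at least $S-140$. At most $S/4$ of this comes from $x_1$, so at least $S/2$ comes from $x_4$. Since $b_4<11$, the example $x_4$ moves $\hat p$ right by at least $S/22$. The net movement in such a block is to the right.

Only the first and last blocks can move the neuron left. Hence $\hat p\ge-3S-4-S/40>-4S$ at step $n_1$, a contradiction. ∎

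### C.2 SGD Escapes

*Proof of Lemma 5.3.* Take $\nu=\Lambda_1/4$ in Lemma 5.1. By (R2), the first half of $I_\nu$ contains a lucky step $n_0$. Since $3Jh<\Lambda_1/(16Q)$, all steps through $n_1=n_0+3J$ lie in $I_\nu$. At these steps,

$$v_1\ge\Lambda_1/2,\qquad v_3\ge3/4,\qquad v_4\ge\Lambda_1/8 .$$

Fix a neuron in $\mathcal P$. Lemma A.2 gives $\hat q\ge-4V$ and $\hat p\le48V$ at all times. In particular, $\hat z_1\ge-132V$.

**The pairs $(3,4)$ activate $x_1$.** With $\beta=(b_1-b_3)/(b_3+b_4)>0$, we have

$$-u_1=(1+\beta)u_3+\beta u_4 .$$

So whenever $z_1<0$, at least one of $x_3$ and $x_4$ is active. If $x_3$ is active, the first batch of the pair raises $\hat z_1$ by at least $\Lambda_1$, by (3). Otherwise, that batch leaves the neuron unchanged, and the second batch raises $\hat z_1$ by at least $\Lambda_1$. Neither type of batch ever lowers $z_1$. After $J$ pairs we therefore have $z_1\ge0$, and $z_1>0$ by Lemma A.1.

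**The batches of type $1$ move the neuron left.** Each of them keeps $z_1>0$ and lowers $\hat p$ by $4v_1\ge2\Lambda_1$. Thus $\hat p\le48V-400V<-100V$ at step $n_1$.

**The neuron does not return.** While $\hat p\le-100V$, we have $\hat z_1\ge100V-84V>0$. Until time $\tau$, we also have $v_1\ge\Lambda_1/2$ and $v_4\le\Lambda_1/4$. Each such step therefore satisfies

$$-\Delta\hat p\ \ge\ \xi_1v_1-\xi_4v_4\ \ge\ \tfrac{\Lambda_1}{2}\big(\xi_1-\tfrac12\xi_4\big).$$

Since $n_0$ is lucky, the partial sums of the right side are non-negative. By induction, $\hat p\le-100V$ until time $\tau$. We now sum the inequality, using (R1) and $n_1h\le\tau/2$, to obtain

$$-p(\tau)\ge\tfrac{\Lambda_1}{2}\big(\tau/4-4\sigma^2\big)\ge\Lambda_1\tau/10 .\qquad∎$$

### C.3 Proof of Theorem 6.1

Set $c_0=4\tau$. Using Lemma A.6, choose $\eta_1\le\sigma^3$ so that for every $\eta\le\eta_1$, the batch sequence is regular with probability at least $1-\delta$. No clipping occurs up to time $\tau$.

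Under GD, Lemmas 5.2 and A.2 show that both coordinates of every neuron in $\mathcal P$ are $O(h)$ at time $\tau$. Under SGD, Lemma 5.3 shows that each of these neurons has norm at least $\Lambda_1\tau/10$. ∎

## D Proofs for Phase III

Throughout this section, the loss is the squared hinge loss.

### D.1 GD Loses Its Positive Neurons

*Proof of Lemma 5.4.* On $[\tau/2,\tau]$ we have $v_4=0$, so $p$ is non-increasing for every positive neuron. If such a neuron reaches $z_1,z_2,z_3\le0$, it does not move for the rest of this interval.

Suppose that it does not reach this set by time $\tau$. In the strip of Lemma 5.2, two consecutive steps cannot both be kicks. At every step that is not a kick, $x_1$ or $x_3$ is active, and $p$ decreases by at least $h\Lambda_1/2$. The total decrease is therefore at least $\Lambda_1\tau/10$. This contradicts $-4Sh\le p\le12\sigma$.

At time $\tau$, every positive neuron thus has $z_1,z_2,z_3\le0$ and $z_4\le13\sigma+R_1(\tau)$. We now follow the true, unclipped iteration. As long as the positive neurons have not moved, Lemma A.3 and (7) give

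$$\gamma_4\ge\lambda_4\big(0.4R_3(\tau)-13\sigma-R_1(\tau)\big)>1 .$$

So $v_4=0$, and they do not move in the next step either. The lemma follows by induction. ∎

### D.2 SGD Keeps Every Example Active

We now consider clipped SGD. Let $N=\frac1m\sum_k\|w_k\|^2$.

**Lemma D.1.** *At all times, $N\le1+3t$ and $N\le1+3R/\Lambda_1$. Consequently, $R_1(t)\le10\Lambda_1t\le\tau$ for $t\le T$.*

*Proof.* By (2),

$$\Delta N\le2\sum_i\frac{\gamma_i}{\lambda_i}\,\Delta R_i+484(\Delta R)^2 .$$

If $\Delta R_i>0$, then $\gamma_i<1$. Together with (4), this gives $\Delta N\le3\Delta R/\Lambda_1$. We also have $\gamma_iv_i/\lambda_i\le1/4$, so $\Delta N\le2h+484(4Vh)^2\le3h$.

For $t\le T$, it follows that $|\gamma_1|\le22\lambda_1\sqrt{1+3T}\le1/4$. Hence $R_1(t)\le5\lambda_1t$. ∎

**Lemma D.2.** *For $t\ge\tau$, every neuron in $\mathcal P$ satisfies*

$$-p(t)\ge\Lambda_1\tau/10+0.9\,\big(R_1(t)-R_1(\tau)\big).$$

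*Proof.* If $v_4(t)>0$ at some $t\ge\tau$, then (5) fails at time $t$. Combining this with (7) at time $\tau$ gives

$$10\,(R_4(t)+\sigma)<R_1(t)-R_1(\tau).$$

The quantity $R_4$ grows only at such steps, and by at most $\sigma$. Therefore

$$R_4(t)-R_4(\tau)\le\tfrac1{10}\big(R_1(t)-R_1(\tau)\big)\qquad\text{for all }t\ge\tau .$$

The claim holds at time $\tau$ by Lemma 5.3. While it holds, $z_1\ge-p-21\sigma>0$, so $-\Delta p\ge\Delta R_1-\Delta R_4$. Summing these increments closes the induction. ∎

The neurons in $\mathcal U$ need more care, because $x_3$ could pull them below the horizontal axis. We show that $x_3$ has been nearly fitted before this can happen. We will use two consequences of (6):

$$R_2(\tau)\ge7000\,\tau,\qquad R_3(\tau)\le10\,\tau.\tag{9}$$

**Lemma D.3.** *There is a time $t_2\in[\tau,T]$ such that $R_3(t)-R_3(t_2)\le11\tau$ for all $t\ge t_2$.*

*Proof.* **Choice of $t_2$.** Lemmas A.2 and A.3 give $\gamma_3\ge\lambda_3(R_3/10-13\sigma)$. Since $R_3$ grows only when $\gamma_3<1$, it never exceeds $11$. If $r_3>\tau$ throughout $[0,T]$, then (R1) would give $R_3(T)>11$. So there is a first time $t_2\le T$ with $r_3\le\tau$. By Lemma 5.1, $t_2>\tau$.

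**No negative neuron has both $q>0$ and $z_3>0$ during $[\tau,T]$.** Suppose that one does, and take the first such time. Let $E_i$ be the sum of $\Delta R_i$ over the earlier steps at which $x_i$ was active on this neuron. By Lemma A.3, it has had $q>0$ since initialization. Hence $E_2=R_2$ and $E_3\le R_3(\tau)$. Its coordinates are

$$p=p(0)+E_1+E_3-E_4,\qquad q=q(0)-b_1E_1+R_2-b_3E_3-b_4E_4 .$$

Let $X=\sigma+R_1+E_3$. By Lemma D.1 and (9), $X\le12\tau$. The conditions $q>0$ and $z_3>0$ give

$$0<q<2p\le2(X-E_4).$$

So $E_4\le X$ and $q\le2X$. The formula for $q$ now gives $R_2\le(2+21+11)X\le408\tau$, which contradicts (9).

**The remaining growth of $R_3$.** Let $\mathcal K$ be the set of negative neurons with $q(t_2)\le0$. It contains $\mathcal D$. Define

$$A(t)=\frac1m\sum_{k\in\mathcal K}\phi(\langle u_3,w_k(t)\rangle).$$

The previous step shows that $\lambda_3A(t_2)\ge\gamma_3(t_2)\ge1-\tau$. For $t\ge t_2$, Lemmas A.2 and A.3 give

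$$\gamma_3(t)\ge\lambda_3\big(A(t)-13\sigma\big),\qquad A(t)-A(t_2)\ge\tfrac1{10}\big(R_3(t)-R_3(t_2)\big).$$

So $R_3$ can grow only while $R_3(t)-R_3(t_2)<10\tau+130\sigma$. One further step adds at most $\sigma$, which proves the lemma. ∎

**Lemma D.4.** *At all times, every neuron in $\mathcal U$ has $p>0$, $q>0$ and $b_1p+q\ge R_2$.*

*Proof.* While $p,q>0$, the example $x_2$ is active and $x_4$ is inactive. The neuron then moves along $-u_1$, $u_2$ and $u_3$. None of these directions lowers $p$. They change $b_1p+q$ at rates $0$, $1$ and $b_1-b_3>0$, respectively. It therefore suffices to show by induction that $q$ stays positive.

**Until time $T$.** We show that $q>2p$. While this holds, $x_3$ is inactive, so

$$q-2p\ge\sigma/4+R_2-23R_1 .$$

For $t\le\tau$, (6) gives $R_2-23R_1\ge-7500\sigma^2$. For $\tau\le t\le T$, Lemma D.1 and (9) give $R_2-23R_1>0$. In both cases the right side of the display is positive. In particular, $z_1(t_2)>0$.

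**After time $t_2$.** Consider the most recent step at which $z_1>0$. That step lowers $z_1$ by at most $484\sigma$. Afterwards only $x_3$ lowers $z_1$, by at most $22\cdot11\tau$ in total, by (3) and Lemma D.3. Hence $z_1\ge-484\sigma-242\tau$. Using (9),

$$(1+b_1^2)\,q=(b_1p+q)+b_1z_1\ \ge\ 7000\tau-21\,(484\sigma+242\tau)\ >\ 0 .\qquad∎$$

*Proof of Lemma 5.5.* Each of the three sets of neurons bounds part of $R$.

- Neurons in $\mathcal D$ have $\|w\|\ge(R_3+R_4)/2$ by Lemma A.3. Hence $R_3+R_4\le7\sqrt N$.
- Neurons in $\mathcal U$ have $\|w\|\ge R_2/22$ by Lemma D.4. Hence $R_2\le220\sqrt N$.
- For $\mathcal P$, Lemmas D.1 and D.2 give $R_1\le1+4\sqrt N$.

Adding these bounds and applying Lemma D.1 gives

$$R\le1+231\sqrt{1+3R/\Lambda_1}.$$

If $R\ge2$, this implies $R^2/4\le231^2\cdot4R/\Lambda_1$. Therefore $R\le10^6/\Lambda_1$.

Lemma A.4 now gives $\lambda_ir_i\le10^{146}<V$ at all times. So clipping never occurs, and the bound holds for true SGD. ∎

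### D.3 Proof of Theorem 4.3

Set $\eta_0=\sigma^3$, $c_0=4\tau$ and $C_0=4T^*$.

For GD, Lemma 5.4 shows that positive neurons contribute nothing to $f_W(x_1)$ from time $\tau$ onward. Hence $f_W(x_1)\le0$, and $\mathcal L\ge\frac14\ell(0)=\frac18$.

For SGD, choose $\eta_1$ as in Appendix C.3 and assume that the batch sequence is regular. By Lemma 5.5, every neuron travels a total distance of at most $22\cdot10^6/\Lambda_1$. So $W_n$ converges, and so does each residual. Lemma 5.5 also gives

$$h\sum_{n\ge0}\xi_i(n)\,r_i(nh)\le10^6/\Lambda_1^2 .\tag{10}$$

Since $\sum_n\xi_i(n)=\infty$, every limiting residual is zero. Thus $\mathcal L(W_\infty)=0$.

Finally, if $r_1>1/2$ throughout $[0,T^*]$, then (R1) contradicts (10). So $f_W(x_1)\ge1/2$ at some time before $T^*$. By Lemma 5.1, this time is later than $\tau$. ∎

## E Proof of Corollary 4.4

We use the following form of the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4). Let $F$ be upper semicontinuous with compact convex values. Suppose that, on a bounded interval, $X_j\to X$ uniformly, $G_j\to G$ weakly in $L^1$, and $G_j(t)\in F(X_j(t))$ almost everywhere. Then $G(t)\in F(X(t))$ almost everywhere. We apply this with $F=-m\,\partial^\circ\mathcal L$.

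Fix a sequence $\eta_j\to0$, and measure time by $n\eta_j$. Use one infinite batch sequence for all the SGD runs. By Lemma A.1 and Fubini's theorem, for almost every initialization, all iterates of all these runs are almost surely points of differentiability. Fix such an initialization that is also good. Then

$$W_{n+1}=W_n-m\eta_j\nabla\mathcal L(W_n)+\eta_j\zeta_n,$$

where $\zeta_n=0$ for GD, and $(\zeta_n)$ is a martingale difference sequence for SGD.

The residuals grow at most linearly in $W$. By the discrete Grönwall inequality, $W_n$, $\nabla\mathcal L(W_n)$ and $\zeta_n$ are bounded on bounded time intervals, uniformly in $j$. Doob's inequality then shows that the accumulated noise $\eta_j\sum_n\zeta_n$ tends to zero in probability, locally uniformly in time. Along a subsequence, it does so almost surely. Fix a batch sequence for which this convergence, Lemma A.6 and the strong law of large numbers all hold.

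By the Arzelà–Ascoli theorem and weak compactness, there is a further subsequence along which the trajectories converge locally uniformly and their drifts converge weakly. The convergence theorem shows that the GD limit and the SGD limit are both gradient flows.

The GD limit has loss at least $1/8$ for $t\ge c_0$, by Theorem 4.3. The SGD limit inherits the uniform bound on path length, so it converges as $t\to\infty$. Passing to the limit in (10) on bounded intervals gives $\int_0^\infty r_i\,dt<\infty$ for every $i$. Its limiting residuals are therefore zero. ∎
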